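# Conic Interpolability and a Universal Rate for Newton Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davidon's collinear scaling algorithms take the square root of $(f(y)-f(x))^2-g(x)^Ts\;g(y)^Ts$, where $g$ is the gradient of the objective $f$ and $s=y-x$. This paper asks what follows if this radicand is never negative. That is the case for conic functions, for exponentials of self-concordant functions, and for many others. If such an $f$ is $C^2$ on an open convex set in $\mathbb R^n$ and has compact level sets, then it is convex in every invertible collinear scaling of its domain. In each of these scalings, an exact line search in the Newton direction multiplies $f-\min f$ by at most $33/34$, whatever the function, the point and the dimension. The hypothesis is an exact threshold. If the product of slopes is multiplied by any $\theta\in[0,1)$, then every deterministic algorithm using local information needs, in the worst case, more than $n$ evaluations to remove any fixed fraction of the error.

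## 1. Introduction

A variable metric algorithm can fit a convex quadratic to the slopes of $f$ at the ends of a step $s=y-x$ when $(g(y)-g(x))^Ts\ge0$. The functions which pass this test for every step are the convex ones. Davidon [4] fits a conic function to the values as well as the slopes, and for this he needs
$$
(f(y)-f(x))^2\ \ge\ g(x)^Ts\;\,g(y)^Ts. \tag{1.1}
$$
He treats this as a condition on the step, to be met by a line search, as does Ariyawansa [1]. This paper treats it as a condition on the function, and calls $f$ *admissible* if every step satisfies it.

The results below concern $C^2$ functions. The first two assume a growth condition, called *completeness* in § 2, which holds whenever the level sets are compact.

1) A complete function is admissible iff it has a conic interpolation on every segment. It is then convex in every collinear scaling of its domain.

2) If a complete admissible function is bounded below, an exact line search in the Newton direction removes at least $1/34$ of the error $f-\inf f$. This holds in every collinear scaling, and the scaling may change at each iteration. Given a lower bound for $f$, the line search can be replaced by a single evaluation, which shrinks the gap between the bounds by the factor $34/35$.

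3) A convex $C^3$ function $\psi$ is self-concordant, with exactly the constant of Nesterov and Nemirovskii [12], iff $\exp(\psi+c^Tx)$ is admissible for *every* $c$. For 2) only $c=0$ is needed, and $\psi$ need not be convex.

4) The constant in (1.1) is critical. With a factor $\theta>1$ on the right, only constant functions remain. With a factor $\theta\in[0,1)$, no deterministic local algorithm has a rate independent of the dimension, even when it is given derivatives of all orders. At $\theta=1$, no such algorithm can guarantee more than a linear rate.

The closest earlier theory is that of self-concordance [12]. It assumes a two-sided bound on third derivatives, and its class of functions is invariant under affine but not collinear scalings. Hildebrand's projective version [6] treats barriers, again by a two-sided bound, and has a parameter. Other global analyses of Newton methods, based on stable Hessians [10], generalized self-concordance [15] or gradient-normalized smoothness [13], give rates that depend on constants of the objective. Here the main hypothesis involves only values and gradients, has no parameter, and is collinearly invariant, and the rate is an absolute constant.

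Section 2 gives definitions and examples. Section 3 derives the bounds which (1.1) imposes along a line, and § 4 combines bounds from different lines to obtain the rate and an algorithm. Section 5 proves the lower bounds.

## 2. Definitions and examples

$X$ is an open convex set in $\mathbb R^n$, and $f:X\to\mathbb R$ is a $C^2$ function with gradient $g$, Hessian $H$ and infimum $f_*$. Its *level sets* are the sets $\{x\in X:f(x)\le\mu\}$. As in [4], a map is *collinear* iff it is an affine map divided by a positive affine function, and a function is *conic* iff it is a quadratic divided by the square of such a function. A *collinear scaling* of $X$ means an invertible collinear map from an open convex set onto $X$.

The function $f$ is:

*$\theta$-admissible* iff $(f(y)-f(x))^2\ge\theta\,g(x)^Ts\;g(y)^Ts$ for all $x$ and $y=x+s$ in $X$;

*admissible* iff it is $1$-admissible; and

*complete* iff, whenever $g(x)^Tv>0$, the value $f(x+\tau v)$ tends to $+\infty$ as $\tau$ increases to $\sup\{\tau:x+\tau v\in X\}$.

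A *Newton direction* at a point with $g\ne0$ is a vector $d$ minimizing $d^THd$ subject to $g^Td=-1$.

These definitions have the following consequences.

1) *Completeness.* A function with compact level sets is complete. So is a convex function whose level sets are closed in $\mathbb R^n$, since it tends to infinity at the boundary of $X$ and lies above its tangents.

2) *Newton directions.* If $H\ge0$ and $g\neq0$, a Newton direction $d$ exists. It is characterized by $g^Td=-1$ and
$$
u^THd=0\quad\text{whenever}\quad g^Tu=0. \tag{2.1}
$$
If $H$ is positive definite, $d=-H^{-1}g/g^TH^{-1}g$. Composing $f$ with a $C^2$ function of positive derivative changes Newton directions only by a positive factor, since it replaces $H$ by $\alpha H+\beta gg^T$ with $\alpha>0$.

3) *Collinear invariance.* A collinear map $S$ into $X$ with denominator $p$ satisfies
$$
S(u+\tau(w-u))=S(u)+\frac{\tau p(w)}{(1-\tau)p(u)+\tau p(w)}\,(S(w)-S(u)).
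$$
The derivatives of the fraction at $\tau=0$ and $\tau=1$ have product $1$. Hence the composition $fS$ is $\theta$-admissible if $f$ is. A collinear scaling takes maximal segments onto maximal segments, so it also preserves completeness.

Call $a\in\mathbb R^n$ a *horizon vector* at $x$ iff $a^Ts<1$ whenever $x+s\in X$. The zero vector always is one. Each horizon vector gives a collinear scaling
$$
S(w)=x+\frac{w}{1+a^Tw}, \tag{2.2}
$$
defined where $1+a^Tw>0$ and $S(w)\in X$. At $w=0$, the function $fS$ has gradient $g=g(x)$ and Hessian
$$
A=H(x)-ag^T-ga^T. \tag{2.3}
$$
Its quadratic Taylor polynomial corresponds to the conic approximation
$$
f(x+s)\approx f(x)+\frac{g^Ts}{1-a^Ts}+\frac12\,\frac{s^TAs}{(1-a^Ts)^2}.
$$

4) *A differential test.* If $f$ is $C^3$ and admissible, each restriction $\phi$ of $f$ to a line satisfies
$$
2\phi'\phi'''\le3(\phi'')^2. \tag{2.4}
$$
The converse holds provided no $\phi'$ vanishes between two points where it has the same strict sign. In particular it holds for convex $f$.

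This is the classical relation between the Schwarzian derivative and cross ratios [5, Ch. IV]. To verify it, suppose $\phi'\ne0$ on $[0,1]$, put $w=|\phi'|^{-1/2}$, and let $l$ be the affine function equal to $w$ at $0$ and $1$. Then
$$
w''=\tfrac14|\phi'|^{-5/2}\bigl(3(\phi'')^2-2\phi'\phi'''\bigr),
$$
$$
|\phi(1)-\phi(0)|=\int_0^1w^{-2},\qquad (\phi'(0)\phi'(1))^{1/2}=\int_0^1l^{-2}.
$$
If (2.4) holds, then $w\le l$, which gives (1.1). If (2.4) fails at a point, then $\phi'\ne0$ and $w$ is strictly concave nearby, so (1.1) fails on a short segment. Pairs with $\phi'(0)\phi'(1)\le0$ satisfy (1.1) trivially.

5) *Self-concordance.* A convex $C^3$ function $\psi$ is *self-concordant* iff $|\psi'''|\le2(\psi'')^{3/2}$ along every line. For $\phi=e^\psi$,
$$
3(\phi'')^2-2\phi'\phi'''=\phi^2\bigl(3(\psi'')^2+(\psi')^4-2\psi'\psi'''\bigr).
$$
The inequality of arithmetic and geometric means gives $3(\psi'')^2+(\psi')^4\ge4|\psi'|(\psi'')^{3/2}$. So if $\psi$ is self-concordant, each $\exp(\psi+c^Tx)$ is admissible. Conversely, suppose all these functions are admissible. At a given point of a given line, choose $c$ to make the slope of $\psi+c^Tx$ equal to $\pm(\psi''+\varepsilon)^{1/2}$. This gives $|\psi'''|\le2(\psi''+\varepsilon)^{3/2}$ for each $\varepsilon>0$, so $\psi$ is self-concordant.

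6) *Powers of norms.* Let $q$ be the square of a norm, and suppose that away from $0$ it is $C^3$ with positive definite Hessian. Homogeneity and compactness give a $\mu$ with $|q'''|\le\mu q^{-1/2}(q'')^{3/2}$ along every line, away from $0$. For $\phi=q^\nu$,
$$
3(\phi'')^2-2\phi'\phi'''=\nu^2q^{2\nu-2}\bigl(3(q'')^2+(\nu^2-1)(q')^4/q^2-2q'q'''\bigr).
$$
By the same inequality of means, this is nonnegative if $\nu\ge2$ and $\nu^2\ge1+(\mu/2)^4$. Then $q(Bx-b)^\nu$ is complete and admissible for all $B$ and $b$. Thus the small level sets of an admissible function need not be nearly ellipsoidal, as those of a self-concordant function with a unique minimizer are in every collinear scaling.

7) *Other examples.* Conic functions are admissible by [4, eq. (3.6)]. Next let $X$ be a bounded polytope defined by the affine inequalities $l_1,\dots,l_m>0$, and let $l$ be affine and positive on its closure. The multiplicative Karmarkar potential $l^m/(l_1\cdots l_m)$ has compact level sets. It is admissible by 3) and 5), since it is $\exp(-\sum\log\xi_i)$ composed with the collinear map $\xi_i=l_i/l$. Sums of admissible functions need not be admissible: $\xi_1^4+\xi_2$ violates (2.4).

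## 3. Conic interpolations and convexity

The two bounds in the next theorem are forms of the distortion estimates used in one dimensional dynamics [5, Ch. IV]. They are derived here directly from (1.1), without third derivatives.

**THEOREM 1.** *A complete function $f$ is admissible iff on each segment in $X$ some conic function matches the values and slopes of $f$ at both ends. In this case $f$ is convex, and the following hold at each $x\in X$, with $g=g(x)$ and $H=H(x)$.*

(a) *If $g^Tv>\frac12v^THv$, then $x+v\in X$ and*
$$
f(x+v)\le f(x)+\frac{(g^Tv)^2}{g^Tv-\frac12v^THv}. \tag{3.1}
$$

(b) *If $g^Te=-1$, $\Delta>0$, and $f$ takes the value $f(x)-\Delta$ on the ray from $x$ in the direction $e$, then*
$$
e^THe\le\frac2\Delta\qquad\text{and}\qquad f(x+\tau e)\le f(x)-\frac{\tau\Delta}{\tau+\Delta}\quad\text{for }0<\tau\le\Delta, \tag{3.2}
$$
*all these points being in $X$.*

*Proof.* First assume that $f$ is admissible. Take $u$ with $g^Tu=1$, and put
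$$
\phi(\tau)=f(x+\tau u)-f(x),\qquad \kappa=\tfrac12u^THu,\qquad \tau_+=\sup\{\tau:x+\tau u\in X\}.
$$
Where $\phi\ne0$, define $m(\tau)=1/\phi(\tau)-1/\tau$. Apply (1.1) to $x$ and $x+\tau u$ to get
$$
m'(\tau)=\frac{\phi(\tau)^2-\tau^2\phi'(\tau)}{\tau^2\phi(\tau)^2}\ge0 .
$$
Since $\phi(\tau)=\tau+\kappa\tau^2+o(\tau^2)$, the limit of $m$ at $0$ from either side is $-\kappa$.

By completeness, $\phi\to+\infty$ at $\tau_+$. If $\phi$ had a zero in $(0,\tau_+)$, it would have a last one. Then $m$ would tend to $+\infty$ as $\tau$ decreases to that zero, contrary to $m'\ge0$. Hence $\phi>0$ on $(0,\tau_+)$, and there
$$
-\kappa\le m(\tau)\le\lim_{\tau\to\tau_+}m(\tau)=-1/\tau_+\le0. \tag{3.3}
$$
So the second derivative of $f$ along any line is nonnegative wherever the first derivative is nonzero. If it were negative at some point, it would also be negative at nearby points with nonzero first derivative. Therefore $f$ is convex.

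For (a), note that $\zeta=g^Tv>0$ and take $u=v/\zeta$, so that $\kappa\zeta<1$. By (3.3), $\phi(\tau)\le\tau/(1-\kappa\tau)$ for those $\tau\in(0,\tau_+)$ with $\tau\le\zeta$. Since $\phi$ is unbounded on $(0,\tau_+)$, it follows that $\zeta<\tau_+$. Put $\tau=\zeta$ to get (3.1).

For (b), take $u=-e$, so that $\phi(-\lambda)=-\Delta$ for some $\lambda>0$. Convexity gives $\lambda\ge\Delta$ and $\phi<0$ on $[-\lambda,0)$. For $0<\tau\le\lambda$, monotonicity of $m$ gives
$$
-\kappa\ \ge\ \frac1\tau-\frac1{|\phi(-\tau)|}\ \ge\ \frac1\lambda-\frac1\Delta\ >\ -\frac1\Delta ,
$$
and both parts of (3.2) follow.

It remains to prove the equivalence. Let $\phi$ now be the restriction of $f$ to a segment, parametrized by $[0,1]$, and put $\delta=\phi(1)-\phi(0)$. By [4, § 3, Corollary 4], a conic interpolation exists iff
$$
\phi'(1)\gamma^2-2\delta\gamma+\phi'(0)=0
$$
has a root $\gamma>0$. A real root implies $\delta^2\ge\phi'(0)\phi'(1)$, which is (1.1). Conversely, let $f$ be admissible, and hence convex. If the two slopes have opposite strict signs, there is a positive root. If both vanish, then $\delta=0$ and every $\gamma$ is a root. In the remaining case, convexity shows that $\delta$ is nonzero and has the sign of each nonzero slope, so (1.1) again gives a positive root. □

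**COROLLARY 1.** *A complete admissible $f$ is convex in every collinear scaling. In particular, the matrix $A$ of (2.3) is positive semidefinite for every horizon vector. If $A$ is invertible, then*
$$
f(x)-f_*\le2\,g^TA^{-1}g. \tag{3.4}
$$

*Proof.* By 3) of § 2, Theorem 1 applies to $fS$. This gives the first two statements, and shows that it suffices to prove (3.4) for $a=0$. For each $\Delta$ with $0<\Delta<f(x)-f_*$, there is a $y$ with $f(y)=f(x)-\Delta$. Convexity gives $g^T(y-x)<0$, so a positive multiple $e$ of $y-x$ has $g^Te=-1$. Use (3.2) to get $1/g^TH^{-1}g\le e^THe\le2/\Delta$. □

The convergence test in [4, § 5] uses the decrease $\frac12g^TA^{-1}g$ predicted by the current approximation. When $A$ is given by (2.3), the true error is thus at most four times this prediction, however far $x$ is from a minimizer. The factor four is attained by $f(\xi)=1/\xi$ on $\xi>0$, with $a=0$.

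## 4. Newton steps and scalings

Theorem 1 does not bound $f$ from above along the Newton direction. Part (a) applies only uphill, and part (b) applies only on a ray already known to descend far. The idea of the next proof is to write a Newton step as a convex combination of one step of each kind.

**THEOREM 2.** *Let $f$ be complete and admissible, let $x\in X$ and $\Delta>0$, and suppose that $f$ takes the value $f(x)-\Delta$ somewhere in $X$. If $d$ is a Newton direction at $x$, then*
$$
x+\tfrac1{20}\Delta d\in X\qquad\text{and}\qquad f\bigl(x+\tfrac1{20}\Delta d\bigr)\le f(x)-\tfrac1{34}\Delta. \tag{4.1}
$$
*If $d$ is any vector with $g^Td=-1$ and $d^THd\le2/\Delta$, then*
$$
x+\tfrac4{225}\Delta d\in X\qquad\text{and}\qquad f\bigl(x+\tfrac4{225}\Delta d\bigr)\le f(x)-\tfrac1{84}\Delta. \tag{4.2}
$$

*Proof.* Replace $f$ by $s\mapsto(f(x+\Delta s)-f(x))/\Delta$, so that $x=0$, $f(0)=0$ and $\Delta=1$. Write $|v|_H=(v^THv)^{1/2}$, which is a seminorm since $f$ is convex. Take $y$ with $f(y)=-1$. By convexity $g^Ty<0$, so a positive multiple $e$ of $y$ has $g^Te=-1$. Then (3.2) gives
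$$
|e|_H^2\le2,\qquad f(e/5)\le-\tfrac16,\qquad f(e/9)\le-\tfrac1{10}.
$$

Let $d$ be a Newton direction, and put
$$
v=\frac{5d-6e}{70}=-\frac{d+6(e-d)}{70}.
$$
Then $g^Tv=1/70$. Since $g^T(e-d)=0$, equation (2.1) shows that $d$ and $e-d$ are orthogonal with respect to $H$. Hence
$$
\tfrac12|v|_H^2=\frac{|d|_H^2+36\,|e-d|_H^2}{2\cdot70^2}\le\frac{36\,|e|_H^2}{2\cdot70^2}\le\frac{36}{70^2}.
$$
Use (3.1) to get $v\in X$ and $f(v)\le1/(70-36)=1/34$. Now
$$
\frac d{20}=\frac3{10}\cdot\frac e5+\frac7{10}\,v .
$$
So $d/20\in X$, and convexity gives $f(d/20)\le-\frac1{20}+\frac7{340}=-\frac1{34}$.

For (4.2), put $v=(4d-5e)/180$. Then $g^Tv=1/180$, and the triangle inequality gives $\frac12|v|_H^2\le81/180^2$. Use (3.1) to get $v\in X$ and $f(v)\le1/99$. Since
$$
\frac{4d}{225}=\frac15\cdot\frac e9+\frac45\,v ,
$$
this point is in $X$, and the value of $f$ there is at most $-\frac1{50}+\frac4{495}=-\frac{59}{4950}<-\frac1{84}$. □

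Let $\delta(d)=f(x)-\inf\{f(x+\tau d):\tau\ge0,\ x+\tau d\in X\}$ denote the decrease given by an exact line search. The infimum is attained when the level sets are compact.

**COROLLARY 1.** *Let $f$ be complete, admissible and bounded below, let $g=g(x)\ne0$, and define $A$ by (2.3) with any horizon vector. Every $d$ with $g^Td=-1$ satisfies*
$$
\frac1{84}\min\Bigl\{f(x)-f_*,\ \frac2{d^TAd}\Bigr\}\ \le\ \delta(d)\ \le\ \min\Bigl\{f(x)-f_*,\ \frac2{d^TAd}\Bigr\}, \tag{4.3}
$$
*where $2/0=\infty$. If $d$ minimizes $d^TAd$ among these vectors, then*
$$
\delta(d)\ge\tfrac1{34}\,(f(x)-f_*). \tag{4.4}
$$

*Proof.* The scaling (2.2) takes the part of the ray $\{\tau d\}$ in its domain onto the part of $\{x+\tau d\}$ in $X$. So replace $f$ by $fS$ and assume $A=H$. Theorem 2 applies to every $\Delta$ with $0<\Delta<f(x)-f_*$. Let $\Delta$ increase in (4.1) to get (4.4), and in (4.2) to get the left side of (4.3). For the right side, apply (3.2) with $e=d$ and any $\Delta\in(0,\delta(d))$. □

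**COROLLARY 2.** *Under the same hypotheses, let $J$ be an $n\times n$ matrix for which $J^TAJ$ is positive definite with condition number $\kappa$. An exact line search along $-JJ^Tg$ removes at least the fraction $1/(84\kappa)$ of $f(x)-f_*$.*

*Proof.* Put $w=J^Tg$, $B=J^TAJ$ and $d=-Jw/w^Tw$. By (3.4),
$$
\frac2{d^TAd}=\frac{2(w^Tw)^2}{w^TBw}\ge\frac{2\,w^TB^{-1}w}\kappa=\frac{2\,g^TA^{-1}g}\kappa\ge\frac{f(x)-f_*}\kappa .
$$
Now use (4.3). □

The direction $-JJ^Tg$ is the one used in [4, § 5]. Only the condition number at the current point enters this bound.

**COROLLARY 3.** *Let $f$ be admissible with $f<\mu$ on $X$, and let its level sets at all levels below $\mu$ be compact. At each noncritical point there is a Newton direction, and an exact line search along it multiplies $(f-f_*)/(\mu-f)$ by at most $33/34$.*

*Proof.* Replacing $f$ by $1/(\mu-f)$ divides both sides of (1.1) by $(\mu-f(x))^2(\mu-f(y))^2$. So $1/(\mu-f)$ is admissible, and it has compact level sets. By 2) of § 2 it has the same Newton directions as $f$, up to positive factors. Its excess over its minimum is a constant multiple of $(f-f_*)/(\mu-f)$. Apply (4.4). □

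Thus (1.1) is needed only inside one level set. This covers nonconvex functions, such as a conic function with a unique minimizer inside any of its ellipsoidal level sets.

Since (4.1) specifies the step length, a failed step proves that the value $f(x)-\Delta$ is not taken. The next algorithm uses this in place of a line search.

**ALGORITHM 1.**

Input: A point $x_0\in X$, a real number $\lambda_0\le f_*$, a tolerance $\varepsilon>0$, and a subalgorithm which returns the value, gradient and Hessian of $f$ at a point, or reports that the point is outside $X$.

For each $k\ge0$, let $f_k$ and $g_k$ be the value and gradient at $x_k$.

Step $1_k$. If $f_k-\lambda_k\le\varepsilon$ or $g_k=0$, stop.

Step $2_k$. Choose a horizon vector $a_k$ at $x_k$, for example $0$, and define $A_k$ by (2.3). Find $d_k$ minimizing $d^TA_kd$ subject to $g_k^Td=-1$.

Step $3_k$. Set $\Delta_k=\frac{34}{35}(f_k-\lambda_k)$ and $w_k=\Delta_kd_k/20$.

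Step $4_k$. If $1+a_k^Tw_k>0$, the point $y_k=x_k+w_k/(1+a_k^Tw_k)$ is in $X$, and $f(y_k)\le f_k-\Delta_k/34$, set $x_{k+1}=y_k$ and $\lambda_{k+1}=\lambda_k$. Otherwise set $x_{k+1}=x_k$ and $\lambda_{k+1}=f_k-\Delta_k$.

Comment. If the Hessian at $x_0$ is invertible, (3.4) supplies a value for $\lambda_0$.

**COROLLARY 4.** *If $f$ is complete and admissible, Algorithm 1 makes at most one new evaluation in each iteration, and*
$$
f_k-f_*\le f_k-\lambda_k\le(34/35)^k\,(f_0-\lambda_0).
$$

*Proof.* If $y_k$ is accepted, the gap $f_k-\lambda_k$ decreases by at least $\Delta_k/34=(f_k-\lambda_k)/35$. Otherwise, apply Theorem 2 to $fS$ to see that $f$ does not take the value $f_k-\Delta_k$. Since $X$ is connected, $\lambda_{k+1}\le f_*$, and the new gap is $\Delta_k$. □

## 5. Lower bounds

A *local algorithm* is a deterministic rule which starts at $x_0=0$ and chooses each $x_k$ from the germs of $f$ at $x_0,\dots,x_{k-1}$. It may thus use derivatives of every order. Let $F_n(\theta)$ be the set of $\theta$-admissible convex $C^\infty$ functions on $\mathbb R^n$ which have compact level sets, $f(0)=1$ and $f_*=0$.

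On $F_n(1)$, the step (4.1) with $\Delta=f(x_k)$ defines a local algorithm with $f(x_k)\le(33/34)^k$ for all $n$ and $k$. The next theorem shows that no such bound survives any decrease of $\theta$. Its proof first builds a quadratic which resists algorithms using values and gradients, by the adversary method of Nemirovsky and Yudin [11]. It then hides the Hessian at the evaluated points with a logarithmic cutoff.

**THEOREM 3.** *For each $\theta\in[0,1)$, $\varepsilon\in(0,1)$, $n\ge1$ and local algorithm, there is an $f\in F_n(\theta)$ with $f(x_k)\ge1-\varepsilon$ for all $k<n$.*

*Proof.* Fix a unit vector $c$ and put $\mu=1/\varepsilon$. For symmetric $C$, define
$$
q_C(x)=(1-c^Tx)^2+x^TCx .
$$
The value and gradient of $q_C$ at $x$ depend on $C$ only through $Cx$.

Let $V_k$ be the span of $x_0,\dots,x_k$. For each $k<n$, after the algorithm has chosen $x_k$, a symmetric $C_k$ will be chosen so that
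$$
C_k-\mu cc^T\text{ is positive definite},\qquad c\notin C_kV_k, \tag{5.1}
$$
and, if $k>0$, so that $C_k=C_{k-1}$ on $V_{k-1}$. The algorithm is then given the germ at $x_k$ of
$$
q_{C_k}(x_k)+\nabla q_{C_k}(x_k)^T(x-x_k)+\tfrac12\|x-x_k\|^2. \tag{5.2}
$$

Take $C_0=2\mu I$. For $k>0$, take $C_k=C_{k-1}$ unless $c=C_{k-1}u$ for some $u\in V_k$. In that case $V_k\ne V_{k-1}$. Choose a nonzero $p\in V_k$ orthogonal to $V_{k-1}$, and a nonzero $w$ orthogonal to $V_k$, which is possible since $\dim V_k\le k<n$. Put
$$
C_k=C_{k-1}+\tau(pw^T+wp^T),
$$
with $\tau>0$ small enough to keep the first condition in (5.1). This agrees with $C_{k-1}$ on $V_{k-1}$. If $c=C_kv$ with $v\in V_k$, then $C_{k-1}(u-v)=\tau(p^Tv)w$. Multiply by $(u-v)^T$ to get $u=v$, and hence $p^Tu=0$. Then $u\in V_{k-1}$, contrary to (5.1) for $k-1$. So $C_k$ has the required properties.

Now write $C=C_{n-1}$ and $V=V_{n-1}$. Since $c\notin CV$, there is a $z$ orthogonal to $CV$ with $c^Tz=1$. The matrix
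$$
C'=C-\frac{Czz^TC}{z^TCz}
$$
is positive semidefinite, has its null space spanned by $z$, and agrees with $C$ on $V$. Hence $q=q_{C'}$ has a positive definite Hessian $Q$, has its minimum $0$ at $z$, and has at each $x_k$ the value and gradient reported in (5.2). For $x\in V$,
$$
q(x)\ge(1-c^Tx)^2+\mu(c^Tx)^2\ge\frac\mu{1+\mu}\ge1-\varepsilon. \tag{5.3}
$$

It remains to give $q$ the germs (5.2). Let $Y$ be the set of points $x_0,\dots,x_{n-1}$; by (5.3) it does not contain $z$. Take a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For small $\eta>0$ and each $y\in Y$, put $\chi_y(x)=\chi(\eta\log\|x-y\|)$, with $\chi_y(y)=1$. Define
$$
f(x)=q(x)+\tfrac12\sum_{y\in Y}\chi_y(x)\,(x-y)^T(I-Q)(x-y).
$$
For small $\eta$, the supports of the $\chi_y$ are disjoint and miss $z$. So $f$ is $C^\infty$ and has the germs (5.2), and the algorithm applied to $f$ chooses exactly $x_0,\dots,x_{n-1}$.

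In what follows, the constants in $O(\eta)$ depend only on $Q$, $n$ and $\chi$. The first and second derivatives of $\chi_y$ are $O(\eta)/\|x-y\|$ and $O(\eta)/\|x-y\|^2$. Therefore, uniformly in $x$,
$$
H(x)=Q+\sum_{y\in Y}\chi_y(x)\,(I-Q)+O(\eta). \tag{5.4}
$$
The main term is a convex combination of $Q$ and $I$. Hence for small $\eta$, $H\ge\beta I$ with a $\beta>0$ independent of $\eta$. So $f$ is convex, has compact level sets, and has its minimum $0$ at $z$. Also $f(0)=1$.

To check $\theta$-admissibility, fix $x$ and $s\ne0$ and put $\phi(\tau)=f(x+\tau s)$. For a given $y\in Y$, let $r(\tau)=\|x+\tau s-y\|$. Let $\rho$ be the maximum of $r$ on $[0,1]$, and let $\tau_0$ minimize $r$ there. Then $r(\tau)\ge|\tau-\tau_0|\,\|s\|$, so
$$
\rho\le r(\tau)+\|s\|\le\frac{2r(\tau)}{|\tau-\tau_0|},\qquad
\int_0^1\log\frac\rho{r(\tau)}\,d\tau\le\int_0^1\log\frac2{|\tau-\tau_0|}\,d\tau<3 .
$$
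It follows that $\int_0^1|\chi_y(x+\tau s)-\chi(\eta\log\rho)|\,d\tau\le3\eta\max|\chi'|$. By (5.4), $\phi''$ therefore differs from a constant by $O(\eta)\|s\|^2$ in the $L^1$ norm on $[0,1]$. Hence
$$
\tfrac12(\phi'(0)+\phi'(1))-(\phi(1)-\phi(0))=\int_0^1(\tau-\tfrac12)\,\phi''(\tau)\,d\tau=O(\eta)\|s\|^2 .
$$
Since $\phi'(1)-\phi'(0)\ge\beta\|s\|^2$, this equals $\omega\,(\phi'(1)-\phi'(0))$ with $\omega=O(\eta)$, uniformly in $x$ and $s$. Then
$$
(\phi(1)-\phi(0))^2=\bigl((\tfrac12+\omega)\phi'(0)+(\tfrac12-\omega)\phi'(1)\bigr)^2\ge(1-4\omega^2)\,\phi'(0)\phi'(1).
$$
Choose $\eta$ so small that $1-4\omega^2\ge\theta$ for all $x$ and $s$. The required inequality follows when $\phi'(0)\phi'(1)>0$, and it is trivial otherwise. So $f\in F_n(\theta)$, and (5.3) completes the proof. □

On self-concordant functions, Newton's method eventually converges quadratically. The last theorem shows that on admissible functions a linear rate is all that any local algorithm can guarantee, even in one dimension.

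**THEOREM 4.** *There is an $\eta>0$ such that, for each local algorithm on $\mathbb R$ and each $m$, some $f\in F_1(1)$ has $f(x_k)\ge\eta^{2k}$ for all $k\le m$.*

*Proof.* Take a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ with compact support in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Choose $\eta\in(0,\frac14]$ with $\eta|\chi'|\le\frac12$ and $\eta|\chi'''|\le\frac3{64}$.

Construct $C^\infty$ functions $\psi_k$ and intervals $U_k=(\xi_k-\eta^k,\xi_k+\eta^k)$ with the following properties. The function $\psi_k$ equals $x-\xi_k$ on $U_k$; the points $x_0,\dots,x_k$ chosen by the algorithm for $\psi_k^2$ lie outside $U_k$; and on all of $\mathbb R$,
$$
\psi_k'\ge\tfrac12,\qquad 2\psi_k^2\,|\psi_k'''|\le3(\psi_k')^3. \tag{5.5}
$$
Start with $\psi_0=x-1$ and $\xi_0=1$. Given $\psi_k$, let $x_{k+1}$ be the next point chosen for $\psi_k^2$. Choose $\sigma=\pm1$ so that $\xi_{k+1}=\xi_k+\sigma\eta^{k+1}$ is at distance at least $\eta^{k+1}$ from $x_{k+1}$, and put
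$$
\psi_{k+1}(x)=\psi_k(x)-\sigma\eta^{k+1}\chi\bigl((x-\xi_k)/\eta^k\bigr).
$$
The change has compact support in $U_k$, so it does not affect the germs at $x_0,\dots,x_k$ or the choice of $x_{k+1}$. Since $\eta\le\frac14$, the interval $U_{k+1}$ lies in the part of $U_k$ where the cutoff equals $1$, and there $\psi_{k+1}=x-\xi_{k+1}$. On $U_k$,
$$
|\psi_{k+1}|\le2\eta^k,\qquad\psi_{k+1}'\ge\tfrac12,\qquad|\psi_{k+1}'''|\le\tfrac3{64}\,\eta^{-2k},
$$
which gives (5.5) for $k+1$.

Put $\psi=\psi_m$ and $f=\psi^2$. By (5.5),
$$
3(f'')^2-2f'f'''=4\bigl(3(\psi')^4+3\psi^2(\psi'')^2-2\psi^2\psi'\psi'''\bigr)\ge0 .
$$
The slope $f'$ vanishes only at $\xi_m$, where it changes sign, so $f$ is admissible by 4) of § 2. It has compact level sets, so it is convex by Theorem 1, and $f\in F_1(1)$. Finally, $\psi_k$ is increasing and $x_k\notin U_k$, so $f(x_k)=\psi_k(x_k)^2\ge\eta^{2k}$. □

## 6. Summary and conclusions

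The inequality which makes Davidon's square root real defines a collinearly invariant class of objective functions. Theorem 1 shows that its complete members are convex. Theorem 2 and its corollaries show that a Newton step with a line search, in any collinear scaling, removes a fixed fraction of their error. Together with Theorem 4, this shows that the number of evaluations a local algorithm needs to reach accuracy $\varepsilon$ on $F_n(1)$, in the worst case over all $n$, is of order exactly $\log(1/\varepsilon)$. By Theorem 3, the corresponding number for $F_n(\theta)$ is infinite for each $\theta\in[0,1)$.

For $f=e^\psi$, with $\psi$ self-concordant and with compact level sets, (4.4) gives $\psi-\psi_*\le\varepsilon$ once the number of steps is at least $34(\psi(x_0)-\psi_*+\log(1/\varepsilon))$. The dependence on the starting point is that of Nesterov and Nemirovskii [12], whose dependence on $\varepsilon$ is better. The present bound holds also in every collinear scaling, and for every $\psi$ with compact level sets whose exponential is admissible.

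For the Karmarkar potential, related facts were found by direct calculation. Iri and Imai [9] applied Newton's method to a multiplicative potential, Imai [7] proved the multiplicative Karmarkar potential convex on bounded polytopes, and Iri [8] proved polynomial bounds for the method of [9]. Bayer and Lagarias [3] identified Karmarkar's algorithm with Newton's method after a projective change of coordinates. Sections 3 and 4 show that, for a complete function, (1.1) alone is enough for convexity and a fixed reduction per step.

Sorensen [14] proved local superlinear convergence of a collinear scaling algorithm, and Ariyawansa and Begashaw [2] proved global convergence of a family of them on uniformly convex functions. No rate for such Hessian-free updates is proved here. Corollary 2 of Theorem 2 would give one from a bound on the condition number of $J^TAJ$ at the iterates.

The best constant in (4.4) is also left open, but it is less than $1/3$. Take $f=1/\bigl((1+\xi_1)(1+\frac23\xi_2)(1-\xi_2)\bigr)$ on the set where all three factors are positive, with $x=0$ and $a=(0,1)^T$. This function is complete and admissible by 1) and 5) of § 2, with $f(0)=1$ and $f_*=0$. The direction in (4.4) is a positive multiple of $(5,-6)^T$, and along it $1/f=1+7\tau-14\tau^2-120\tau^3<1.45$.
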